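\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fd}{\mathbf{d}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
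\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dT}{{\partial\mathcal{T}_h}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Regularization thresholds and GMRES stagnation for BDDC]{Sharp regularization thresholds and GMRES stagnation for a balancing domain decomposition method in elliptic optimal control with HDG discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49M41, 65F10, 65N30, 65N55}
\keywords{elliptic optimal control, HDG methods, BDDC algorithms, field of values, stagnation of GMRES}

\begin{abstract}
We determine, up to constants, the range of the regularization parameter $\beta\le1$ in which the field-of-values estimate of Liu and Zhang holds for BDDC preconditioned GMRES, applied to an HDG discretization of a planar elliptic optimal control problem. For degree $k\ge1$, mesh size $h$ and shape-regular convex subdomains of size $H$, the estimate holds if $\beta\ge CH^4$ or $\beta\le ch^4$. Neither threshold can be improved. On one fixed family of such partitions, which contain thin triangles, and with polynomial edge moments as primal constraints, some initial residual is not reduced at all in $m$ steps whenever $C_mh^4\le\beta\le c_mH^4$. Here $m$ is arbitrary, so no restart length guarantees convergence. In the $L^2$ inner product of the interface, the same stagnation occurs on square subdomains. For $k=0$ all statements hold with $h^2$ in place of $h^4$.
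\end{abstract}

\maketitle

\section{Introduction}

Discretizing an elliptic distributed optimal control problem leads to a coupled system for the state and the adjoint state, whose character changes with the regularization parameter $\beta$. Multigrid solvers that are robust in $\beta$ are available for conforming elements \cite{SSZ,BLS}, and Neumann--Neumann preconditioners for the coupled system go back to \cite{HN}. A hybridizable discontinuous Galerkin (HDG) method with $\beta$-explicit error bounds is studied in \cite{LZ0}.

Balancing domain decomposition by constraints (BDDC) \cite{Doh} has been analyzed for HDG discretizations of diffusion problems in \cite{TW}, and for advection--diffusion problems in \cite{TL,TZ}. The nonsymmetric theory rests on the estimate of Eisenstat, Elman and Schultz \cite{EES} for the generalized minimal residual method (GMRES). If the preconditioned operator $\Tb$ satisfies
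\begin{equation}\label{fov}
\langle\lambda,\Tb\lambda\rangle\ge c_l\|\lambda\|^2,\qquad \|\Tb\lambda\|\le C_u\|\lambda\|\qquad\text{for all }\lambda
\end{equation}
with $c_l>0$, then $m$ steps reduce the residual by at least the factor $(1-c_l^2/C_u^2)^{m/2}$, for every restart length. Liu and Zhang \cite[Theorem 5.1]{LZ} proved \eqref{fov} for the HDG optimal control system, in an energy inner product $\M_\Gamma$. Positivity of their $c_l$ requires
\[
H\big(1+\log(H/h)\big)^2\le c\,\beta^{1/2},
\]
where $H$ and $h$ are the subdomain and mesh sizes. They point out that this is restrictive for small $\beta$, and that their computations converge well regardless. Tu, Zeng and Zhang \cite{TZZ} later treated conforming elements for $-\Delta u+(r+\ii\mu)u$ with $r>0$, where $\mu$ plays the role of $\beta^{-1/2}$. Their hypothesis entails $H(1+\log(H/h))\le c|\mu|^{-1/2}$. BDDC for constrained control problems is developed in \cite{AKR}, without a GMRES bound.

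Less is known in the opposite direction. Brenner and Sung \cite{BS} proved that logarithmic condition number bounds are sharp for symmetric substructuring methods. Cai and Zou \cite{CZ} showed that the field-of-values theory of additive Schwarz methods does not carry over to the Euclidean inner product. Complete stagnation of GMRES for general matrices is studied in \cite{GPS,ZOE}. None of these works decides whether BDDC needs a restriction linking $H$ and $\beta$.

We show here that \eqref{fov} does need one, and we identify it. We work in two dimensions with shape-regular convex subdomains. Let $k$ be the polynomial degree, and put
\begin{equation}\label{scales}
\ell=\beta^{1/4},\qquad h_*=h\ \text{ if }k\ge1,\qquad h_*=h^{1/2}\ \text{ if }k=0,\qquad L=1+\log(H/h).
\end{equation}
First, for $\beta\le1$, \eqref{fov} holds in the inner product of \cite{LZ} with $c_l=\frac12$ and $C_u=CL^2$ if $\beta\ge CH^4$, and also if $\beta\le ch_*^4$ (Theorem~\ref{thm:pos}). Thus the exponent $\frac12$ improves to $\frac14$, the logarithms leave the restriction, and very small values of $\beta$ require nothing of $H$.

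Second, both thresholds are sharp. Suppose that the primal constraints are polynomial edge moments, as they are in \cite{LZ} for polynomial velocity fields. Then there is a fixed family of admissible partitions on which, for every $m$, GMRES can stagnate completely for $m$ steps whenever $C_mh_*^4\le\beta\le c_mH^4$ (Theorem~\ref{thm:neg} and Example~\ref{ex:thin}). These partitions contain a small angle, which does not depend on $m$, $\beta$, $H$ or $h$.

Third, if GMRES uses the $L^2$ inner product of the interface, which is the Euclidean one in an orthonormal edge basis, then the same stagnation occurs on the square subdomains used in the experiments of \cite{LZ}.

The stagnating residuals are built at a single cross point. Their source is the cross point singularity of Neumann--Neumann methods, discussed by Chaudet-Dumas and Gander \cite{CG}, combined with the state--adjoint coupling. We analyze it with the classical Kontorovich--Lebedev representation \cite{Leb}.

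Sections~\ref{sec:hdg} and~\ref{sec:bddc} recall the discretization and the algorithm, and Section~\ref{sec:norms} collects norm estimates. Section~\ref{sec:conv} states the two theorems and derives them from six lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:end} says what remains open.

\section{Problem setting and HDG discretizations}\label{sec:hdg}

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, and let $\bz\in[W^{1,\infty}(\Omega)]^2$ be divergence free. The problem is to minimize $\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2$ subject to $-\Delta y+\bz\cdot\nabla y=u$ and $y\in H^1_0(\Omega)$. After the scaling of \cite{LZ0}, its optimality system has the form
\[
\beta^{1/2}(-\Delta y+\bz\cdot\nabla y)-p=f,\qquad \beta^{1/2}(-\Delta p-\bz\cdot\nabla p)+y=g,\qquad y,p\in H^1_0(\Omega).
\]

Let $\mathcal T_h$ be a conforming, shape-regular, quasi-uniform triangulation, and let $k\ge0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $|\cdot|_j$ for piecewise $H^j$ seminorms. We also set $\langle\cdot,\cdot\rangle_\dT=\sum_K\langle\cdot,\cdot\rangle_{\partial K}$ and $\zeta_n=\bz\cdot\bn$.

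\begin{assumption}\label{as:tau}
The stabilizer $\tau_1$ is piecewise constant with $0<\tau_1\le C$, and $\tau_2=\tau_1-\zeta_n$. The function $\tau=\tau_1-\frac12\zeta_n$ is nonnegative, and $\tau\ge c>0$ on at least one edge of each triangle.
\end{assumption}

This follows from \cite[Assumption 1]{LZ} when the constants $C_K$ there are bounded below.

A discrete function is a pair $u=(u_0,\hat u)$. Here $u_0=(y_h,p_h)$ is an $\mathbb R^2$-valued polynomial of degree at most $k$ on each triangle, and $\hat u=(\hat y_h,\hat p_h)$ is such a polynomial on each mesh edge, with $\hat u=0$ on $\partial\Omega$. The HDG fluxes are $-Gu$, where for each component $Gu|_K\in P_k(K)^2$ is given by
\[
(Gu,\bs)_K=-(u_0,\nabla\cdot\bs)_K+\langle\hat u,\bs\cdot\bn\rangle_{\partial K}\qquad\forall\bs\in P_k(K)^2 .
\]
With $J(y,p)=(-p,y)$ and $\Sigma(y,p)=(y,-p)$, set
\begin{align*}
\fb(u,v)&=(Gu,Gv)+\langle\tau(\hat u-u_0),\hat v-v_0\rangle_\dT,\\
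\fd(u,v)&=(\bz\cdot\nabla u_0,\Sigma v_0)+\langle\zeta_n(\hat u-u_0),\Sigma v_0\rangle_\dT,\\
\fc(u,v)&=\tfrac12\fd(u,v)-\tfrac12\fd(v,u),\qquad
\fz(u,v)=\fc(u,v)+\ell^{-2}(Ju_0,v_0),\qquad \fa=\fb+\fz .
\end{align*}
The form $\fb$ is symmetric and $\fz$ is skew. After eliminating the fluxes and dividing by $\beta^{1/2}$, the HDG method \cite[(2.4)]{LZ} reads $\fa(u,v)=\ell^{-2}((f,g),v_0)$ for all $v$. The divergence theorem on each triangle gives
\begin{equation}\label{cid}
\fc(u,v)=\fd(u,v)-\tfrac12\langle\zeta_n\hat u,\Sigma\hat v\rangle_\dT+\tfrac12\langle\zeta_n(\hat u-u_0),\Sigma(\hat v-v_0)\rangle_\dT .
\end{equation}

\section{The BDDC algorithm}\label{sec:bddc}

\subsection{Domain decomposition}
We partition $\Omega$ into convex polygons $\Omega_i$ that are unions of triangles. Each has diameter at most $H\le1$ and contains a disc of radius $cH$. The interface $\Gamma$ is the union of the segments $\cE=\partial\Omega_i\cap\partial\Omega_j$, and each of these has length at least $cH$.

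Let $W$ be the space of discrete functions whose trace $\hat u$ is allowed two values on $\Gamma$. We denote their jump by $\jump{\hat u}$ and their mean by $\{\hat u\}$. The forms above and \eqref{cid} extend to $W$.

\begin{assumption}\label{as:primal}
The primal constraints on $\cE$ are $\int_\cE\jump{\hat u}\psi\,ds=0$ for $\psi\in\Psi_\cE$, where $\Psi_\cE$ is a space of real scalar functions that contains the constants.
\end{assumption}

The choice in \cite{LZ} is $\Psi_\cE=\operatorname{span}\{1,\zeta_n,s\zeta_n\}$, with $s$ the arc length. Let $\Wt\subset W$ be the subspace defined by the primal constraints, and put
\[
\Wh=\{u\in W:\jump{\hat u}=0\},\qquad W_Z=\{u\in\Wt:\{\hat u\}=0\text{ on }\Gamma\},\qquad W_I=\Wh\cap W_Z .
\]
All these spaces are invariant under $J$. Constants $c,C>0$ depend only on $\Omega$, $k$, $\|\bz\|_{W^{1,\infty}}$ and the constants in the hypotheses on the mesh, the stabilizers and the subdomains.

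\subsection{The BDDC preconditioner}
The restriction of $\beta^{1/2}\fa$ to $\Omega_i$ is the subdomain form with Robin conditions of \cite[(3.1)--(3.5)]{LZ}. We call $u\in\Wt$ \emph{harmonic} if $\fa(u,W_I)=0$. Each interface vector has a unique harmonic extension (see Lemma~\ref{lem:stab}), with which we identify it. For $w\in\Wt$, let $\E w\in\Wh$ be the harmonic function with interface values $\{\hat w\}$.

The preconditioned operator
$\Tb=\widetilde{\mathbf R}_{\mathbf D,\Gamma}^T\widetilde{\mathbf S}_\Gamma^{-1}\widetilde{\mathbf R}_{\mathbf D,\Gamma}\widehat{\mathbf S}_\Gamma$
of \cite[(3.12)]{LZ} acts on harmonic $\lambda\in\Wh$ by
\begin{equation}\label{Tdef}
\Tb\lambda=\E w,\qquad\text{where }w\in\Wt\text{ and }\quad\fa(w,z)=\fa(\lambda,\E z)\quad\forall z\in\Wt .
\end{equation}

\section{Extensions and norms}\label{sec:norms}

\subsection{Norms}
We use
\[
|u|_\B^2=\fb(u,u),\qquad \langle u,v\rangle_\M=\fb(u,v)+\ell^{-2}(u_0,v_0),\qquad \|\hat u\|_h=h^{1/2}\|\hat u\|_\dT .
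\]
On harmonic functions, $\beta^{1/2}\langle\cdot,\cdot\rangle_\M$ is the inner product $\langle\cdot,\cdot\rangle_{\M_\Gamma}$ of \cite{LZ}. For a possibly two-valued function $g$ on $\Gamma$, let $\|g\|_\Gamma^2=\sum_i\|g\|^2_{\partial\Omega_i\cap\Gamma}$. Let $|g|_\Gamma$ be the same quantity after subtracting the mean of $g$ on each side of each $\cE$.

Let $\Pi$ and $\hat\Pi$ be the $L^2$ projections onto $P_k$ on triangles and on mesh edges, and let $\pi U=(\Pi U,\hat\Pi U)$. Then $G\pi U=\Pi\nabla U$. For $\bs\in H^1(K)^2$, testing the definition of $G$ with $\Pi\bs$ and integrating by parts gives
\begin{equation}\label{green}
(Gu,\bs)_K=-(u_0,\nabla\cdot\bs)_K+\langle\hat u,\bs\cdot\bn\rangle_{\partial K}+\langle\hat u-u_0,(\Pi\bs-\bs)\cdot\bn\rangle_{\partial K}.
\end{equation}

\subsection{Some norm estimates}
Let $\bar u_K$ be the mean of $\hat u$ over $\partial K$. Let $u_0^\sharp$ be the $L^2$ projection of $u_0$ onto $P_{k-1}(K)$ if $k\ge1$, and let $u_0^\sharp=\bar u_K$ if $k=0$. Put $u^\sharp=(u_0^\sharp,\hat u)$ and $u^\perp=u_0-u_0^\sharp$. Then $Gu^\sharp=Gu$, and $u^\perp$ lies in the orthogonal complement $P_k^\perp(K)$ of $P_{k-1}(K)$ in $P_k(K)$, where $P_{-1}=\{0\}$. The next two lemmas are of a familiar kind; compare \cite{CDGT,TW}.

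\begin{lemma}\label{lem:el}
For $u\in W$ and $y,y'\in P_k^\perp(K)$,
\begin{gather}
\|\hat u-\bar u_K\|_{\partial K}+\|\hat u-u_0^\sharp\|_{\partial K}\le Ch^{1/2}\|Gu\|_K,\label{el1}\\
\|y\|_{\partial K}+h^{-1/2}\|y\|_K\le C\|\tau^{1/2}y\|_{\partial K},\qquad |\langle\zeta_ny,y'\rangle_{\partial K}|\le C\|y\|_K\|y'\|_K,\label{el2}\\
\|\hat u-u_0\|_\dT+h^{-1/2}\|u^\perp\|\le C|u|_\B,\label{el3}\\
\|\hat u\|_h\le C(\|u_0\|+h_*|u|_\B),\qquad |(u_0,0)|_\B\le Ch_*^{-1}\|u_0\|.\label{el4}
\end{gather}
\end{lemma}

\begin{proof}
The pairs $(\nabla\cdot\bs,\bs\cdot\bn)$ with $\bs\in P_k(K)^2$ are exactly the pairs of a polynomial of degree at most $k-1$ and an edgewise polynomial of degree at most $k$ that have equal integrals. This is clear for $k=0$. For $k\ge1$, apply the Brezzi--Douglas--Marini interpolant to the gradient of the solution of the corresponding Neumann problem. Hence $Gu|_K=0$ forces $\hat u$ and $u_0^\sharp$ to be the same constant, and \eqref{el1} follows by scaling.

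If $y\in P_k^\perp(K)$ vanishes on an edge, it is a barycentric coordinate times some $y_1\in P_{k-1}(K)$, and $(y,y_1)_K=0$ gives $y=0$. Scaling and Assumption~\ref{as:tau} give the first part of \eqref{el2}. Next,
$\langle\zeta_ny,y'\rangle_{\partial K}=(\bz\cdot\nabla y,y')_K+(y,\bz\cdot\nabla y')_K$.
By orthogonality we may subtract a constant from $\bz$ on the right, and an inverse inequality gives the second part.

Since $u^\perp=(\hat u-u_0^\sharp)-(\hat u-u_0)$, \eqref{el3} follows from \eqref{el1} and \eqref{el2}. The first bound in \eqref{el4} follows from \eqref{el1} if $k\ge1$, and from \eqref{el3} if $k=0$. The second is an inverse inequality, in which $G(u_0,0)=0$ if $k=0$.
\end{proof}

For $U\in\prod_iH^1(\Omega_i)$, the trace and Poincar\'e inequalities give
\begin{equation}\label{tr0}
\|U\|_\Gamma^2\le C(\varrho|U|_1^2+\varrho^{-1}\|U\|^2)\quad(0<\varrho\le H),\qquad |U|_\Gamma^2\le CH|U|_1^2 .
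\end{equation}

\begin{lemma}\label{lem:tr}
For $u\in\Wt$ we have $\|\jump{\hat u}\|_\Gamma\le C|\hat u|_\Gamma$, and
\begin{gather}
\|\hat u\|_\Gamma^2\le C(\varrho|u|_\B^2+\varrho^{-1}\|\hat u\|_h^2)\quad(h\le\varrho\le H),\qquad|\hat u|_\Gamma^2\le CH|u|_\B^2,\label{tr}\\
\|u_0\|+\|\hat u\|_h\le C|u|_\B,\qquad |\zeta_n\hat u|_\Gamma\le CH^{1/2}|u|_\B.\label{poinc}
\end{gather}
\end{lemma}

\begin{proof}
The first claim holds because the two sides of an edge have the same mean. Let $U_i$ be the continuous piecewise linear function on $\Omega_i$ whose value at a vertex is the average of $\bar u_K$ over the adjacent triangles in $\Omega_i$. By \eqref{el1}, $|\bar u_K-\bar u_{K'}|\le C\|Gu\|_{K\cup K'}$ if $K,K'\subset\Omega_i$ share an edge. Hence
\begin{equation}\label{comp}
h^{-1}\sum_{K\subset\Omega_i}\|\hat u-U_i\|_{\partial K}^2+|U_i|_1^2\le C\|Gu\|_{\Omega_i}^2,\qquad\sum_i\|U_i\|^2\le C\|\hat u\|_h^2,
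\end{equation}
and \eqref{tr} follows from \eqref{tr0}.

Choose $\bs$ with $\nabla\cdot\bs=u_0$ and $\|\bs\|_{H^1(\Omega)}\le C\|u_0\|$. Summing \eqref{green} and using \eqref{el3}, we get
\[
\|u_0\|^2\le C|u|_\B\|\bs\|_{H^1(\Omega)}+C\|\jump{\hat u}\|_\Gamma|\bs|_\Gamma\le C|u|_\B\|u_0\|.
\]
With \eqref{el4} this is the first bound in \eqref{poinc}. For the second, use $|\zeta_n\hat u|_\Gamma\le C(|\hat u|_\Gamma+H\|\hat u\|_\Gamma)$ and \eqref{tr} with $\varrho=H$.
\end{proof}

Note that the first bounds in \eqref{tr0} and \eqref{tr} also hold for $\varrho>H$ if $\|\cdot\|_\Gamma$ is replaced by $|\cdot|_\Gamma$.

\begin{lemma}\label{lem:adv}
For $u,v\in\Wt$ we have $|\fd(u,v)|\le C|u|_\B\|v_0\|$, and therefore
\begin{equation}\label{c1}
|\fc(u,v)|\le C(|u|_\B\|v_0\|+\|u_0\||v|_\B)\le C|u|_\B|v|_\B .
\end{equation}
If $u\in\Wh$, then also
\begin{equation}\label{c2}
|\fc(u,v)|\le C|u|_\B\big(\|v_0\|+h^{1/2}|v|_\B+H^{1/2}\|\jump{\hat v}\|_\Gamma\big).
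\end{equation}
\end{lemma}

\begin{proof}
For each component, let $\bs$ be $\bz$ times that component of $\Sigma v_0$. The first two terms on the right of \eqref{green} then sum to $\fd(u,v)$, and $\|\Pi\bs-\bs\|_{\partial K}\le Ch^{1/2}\|v_0\|_K$. This proves the bound on $\fd$.

For \eqref{c2} we use \eqref{cid}. Its second term reduces to $\Gamma$ and is at most $C|\zeta_n\hat u|_\Gamma\|\jump{\hat v}\|_\Gamma$, to which \eqref{poinc} applies. In the third term, write $\hat u-u_0=(\hat u-u_0^\sharp)-u^\perp$, and likewise for $v$. By \eqref{el1}--\eqref{el3}, each of the four products is at most $Ch^{1/2}|u|_\B|v|_\B$.
\end{proof}

\subsection{Subdomain extensions}
The test function in the next lemma is a variant of the one in \cite[Lemma 3.4]{LZ0}.

\begin{lemma}\label{lem:stab}
There is a constant $\vartheta\in(0,1]$ such that, for all $\beta>0$ and $u,v\in\Wt$,
\[
\fa(u,(I+\vartheta J)u)\ge c\|u\|_\M^2,\qquad|\fa(u,v)|\le C\|u\|_\M\|v\|_\M .
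\]
\end{lemma}

\begin{proof}
We have $\fa(u,(I+\vartheta J)u)=|u|_\B^2+\vartheta\ell^{-2}\|u_0\|^2+\vartheta\,\fc(u,Ju)$. Both claims follow from \eqref{c1}.
\end{proof}

For each $J$-invariant subspace $V\subset\Wt$, the condition $\fa(u-\Pb_Vu,V)=0$ therefore defines a projection $\Pb_V$ of $\Wt$ onto $V$, with $\|\Pb_V\|_\M\le C$. The harmonic extension is $I-\Pb_{W_I}$. In \eqref{Tdef} we have $\Tb\lambda-w\in W_Z$, $\fa(w,W_Z)=0$ and $\fa(w-\lambda,\Wh)=0$. Hence $\Tb$ is invertible, and
\begin{equation}\label{Tinv}
\Tb^{-1}=\Pb_{\Wh}(I-\Pb_{W_Z}).
\end{equation}

\section{Convergence and stagnation of the BDDC preconditioned system}\label{sec:conv}

The hypotheses of Sections~\ref{sec:hdg} and~\ref{sec:bddc} are in force, and $\ell,h_*,L$ are as in \eqref{scales}.

\begin{theorem}\label{thm:pos}
For every $\beta>0$, \eqref{fov} holds in the inner product $\langle\cdot,\cdot\rangle_\M$ with
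\[
C_u=CL^2,\qquad c_l=1-C(H+H^2\beta^{-1/2}).
\]
If $\beta\le h_*^4$, it also holds with $c_l=1-C\beta h_*^{-4}$. Consequently, if $H\le c\min\{1,\beta^{1/4}\}$ or $\beta\le ch_*^4$, then the residuals of GMRES in this inner product satisfy, for any restart length,
\[
\|\mathbf r_m\|_\M\le(1-cL^{-4})^{m/2}\|\mathbf r_0\|_\M .
\]
\end{theorem}

Fix $q\ge3$ and angles $\bm\theta=(\theta_1,\dots,\theta_q)$ with $\theta_1<\dots<\theta_q<\theta_{q+1}:=\theta_1+2\pi$. A \emph{cross point of type $\bm\theta$} is the center of a disc of radius $cH$ in $\Omega$, inside which $\Gamma$ consists of the $q$ radii with these directions. Put $\bm\theta_\omega=(-\omega,0,\omega,\frac\pi2,\pi,\frac{3\pi}2)$.

\begin{theorem}\label{thm:neg}
There is an absolute constant $\omega_0\in(0,\pi/4)$ with the following property. Suppose that $\Psi_\cE\subset P_d(\cE)$ for a fixed $d$ and all $\cE$, and that the partition has a cross point of type $\bm\theta$. Consider either of the cases
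\begin{enumerate}
\item[(a)] $\langle u,v\rangle_*=\ell^{-1}(\hat u,\hat v)_{L^2(\Gamma)}$, and $\bm\theta$ is arbitrary;
\item[(b)] $\langle u,v\rangle_*=\langle u,v\rangle_\M$, and $\bm\theta=\bm\theta_\omega$ with $0<\omega\le\omega_0$.
\end{enumerate}
For every $m\ge1$ there are $c_m,C_m>0$, independent of $\beta$, $H$ and $h$, such that whenever
\begin{equation}\label{window}
C_mh_*^4\le\beta\le c_mH^4,
\end{equation}
some harmonic $\mathbf r_0\in\Wh\setminus\{0\}$ satisfies $\langle\Tb^j\mathbf r_0,\mathbf r_0\rangle_*=0$ for $j=1,\dots,m$.
\end{theorem}

\begin{remark}
Since $\Tb$ is invertible, for any data $(f,g)$ some initial guess has the preconditioned residual $\mathbf r_0$. GMRES in $\langle\cdot,\cdot\rangle_*$ then gives $\mathbf r_0=\mathbf r_1=\dots=\mathbf r_m$, and GMRES restarted every $m$ steps never leaves this guess. Already for $m=1$, \eqref{fov} fails for every $c_l>0$ in the range \eqref{window}.
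\end{remark}

\subsection{Average operator and $L^2$ estimates}
Theorem~\ref{thm:pos} rests on two lemmas, both valid for all $\beta>0$. The second contains no logarithm, and this is why none appears in $c_l$.

\begin{lemma}\label{lem:avg}
For $w\in\Wt$, $\|\E w\|_\M\le CL\|w\|_\M$.
\end{lemma}

\begin{lemma}\label{lem:dual}
Let either $V=\Wh$ and $z\in\Wt$, or $V=W_I$ and $z\in W_Z$. If $\fa(z,V)=0$, then
\[
\|z_0\|\le C\min\{H^{1/2},\ell^2h_*^{-3/2}\}\,\|\jump{\hat z}\|_\Gamma .
\]
\end{lemma}

\subsection{Estimates for $C_u$ and $c_l$}
\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\lambda$ and $w$ be as in \eqref{Tdef}. Lemmas~\ref{lem:stab} and~\ref{lem:avg} give $\|w\|_\M\le CL\|\lambda\|_\M$, and then $\|\Tb\lambda\|_\M\le CL^2\|\lambda\|_\M$.

Put $e=w-\lambda$, so that $\fa(e,\Wh)=0$ and $\Tb\lambda=\lambda+\E e$. Since $\fa(e,\lambda)=0$, we have
$\fa(\lambda,\E e)=\fa(w,e)=|e|_\B^2+2\fz(\lambda,e)$. Hence
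\begin{equation}\label{key}
\begin{gathered}
\langle\lambda,\Tb\lambda\rangle_\M=\|\lambda\|_\M^2+|e|_\B^2+\mathcal R,\\
\mathcal R=2\fz(\lambda,e)-\fz(\lambda,\E e)+\ell^{-2}(\lambda_0,(\E e)_0).
\end{gathered}
\end{equation}
Apply Lemma~\ref{lem:dual} to $e$ with $V=\Wh$, and to $e-\E e$ with $V=W_I$. This gives
\begin{equation}\label{Sbound}
S:=\|e_0\|+\|(\E e)_0\|\le C\min\{H^{1/2},\ell^2h_*^{-3/2}\}\|\jump{\hat e}\|_\Gamma .
\end{equation}

By Lemma~\ref{lem:tr}, $\|\jump{\hat e}\|_\Gamma\le CH^{1/2}|e|_\B$. Thus $S\le CH|e|_\B$, and Lemma~\ref{lem:avg} gives $|\E e|_\B\le CL(1+H/\ell)|e|_\B$. Using \eqref{c2} and $h^{1/2}L\le CH^{1/2}$, we obtain
\[
|\mathcal R|\le C(H^{1/2}+H/\ell)\|\lambda\|_\M|e|_\B .
\]
Young's inequality in \eqref{key} yields the first value of $c_l$.

Now let $\ell\le h_*$. If $u$ is harmonic, then $\fa(u,(Ju_0,0))=0$. With \eqref{c1} and \eqref{el4} this gives
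\[
\|u_0\|\le C\ell^2h_*^{-1}|u|_\B .
\]
In particular $\|e\|_\M\le C|e|_\B$ and $\|\hat e\|_h\le Ch_*|e|_\B$. Lemma~\ref{lem:tr} and the note after it, with $\varrho=h_*$, give $\|\jump{\hat e}\|_\Gamma\le Ch_*^{1/2}|e|_\B$. So $S\le C\ell^2h_*^{-1}|e|_\B$ by \eqref{Sbound}. By \eqref{c1}, Lemma~\ref{lem:avg} and $h_*L\le C$,
\[
|\mathcal R|\le C(|\lambda|_\B+\ell^{-2}\|\lambda_0\|)S+CL\|\lambda_0\||e|_\B\le C\ell^2h_*^{-2}|\lambda|_\B|e|_\B .
\]
Young's inequality yields the second value of $c_l$. The residual bound is that of \cite{EES}.
\end{proof}

\subsection{A limit problem at a cross point}
Place the cross point at the origin, and identify the value $(y,p)$ with $y+\ii p$, so that $J=\ii$. The rays with directions $\theta_j$ cut the plane into sectors $\mathcal C_j$ with angles $\omega_j=\theta_{j+1}-\theta_j$. Let $X=\prod_jH^1(\mathcal C_j;\mathbb C)$, with its standard inner product $(\cdot,\cdot)_X$, and let
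\[
\mathfrak a(u,v)=\sum_j\int_{\mathcal C_j}(\nabla u\cdot\nabla\bar v+\ii u\bar v)\,dx .
\]
Let $\Xh$ and $X_Z$ be the subspaces with zero jumps and with zero means across the rays, respectively, and let $X_I=\Xh\cap X_Z$. Since $\re[(1-\ii)\mathfrak a(u,u)]=\|u\|_X^2$, each of these spaces $Y$ has a projection $\Pb_Y$ defined by $\mathfrak a(u-\Pb_Yu,Y)=0$.

We use polar coordinates $(\ee^t,\theta)$ and the Macdonald functions \cite{Leb}
\begin{equation}\label{Phi}
\Phi_\xi(t)=K_{\ii\xi}(\kappa\ee^t)=\int_0^\infty\exp(-\kappa\ee^t\cosh s)\cos(\xi s)\,ds,\qquad\kappa=\ee^{\ii\pi/4},\quad\xi\ge0 .
\end{equation}
They satisfy $\Phi_\xi''=(\ii\ee^{2t}-\xi^2)\Phi_\xi$. A \emph{profile} is a function $\Theta(\xi,\theta)$ with $\partial_\theta^2\Theta=\xi^2\Theta$ on each arc $(\theta_j,\theta_{j+1})$, whose end values are bounded measurable functions of $\xi$ with compact support in $(0,\infty)$. The associated function
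\begin{equation}\label{synth}
u=\int_0^\infty\Phi_\xi(t)\Theta(\xi,\theta)\,d\xi
\end{equation}
solves $\Delta u=\ii u$ in each sector. On the $j$th arc, the end values of $\Theta$ are mapped to its outward derivatives by $\sS_j(\xi)$, where
\[
\sS_j=\frac{\xi}{\sinh\xi\omega_j}\begin{bmatrix}\cosh\xi\omega_j&-1\\-1&\cosh\xi\omega_j\end{bmatrix},\qquad
\sS_j^{-1}=\frac1{\xi\sinh\xi\omega_j}\begin{bmatrix}\cosh\xi\omega_j&1\\1&\cosh\xi\omega_j\end{bmatrix}.
\]
For $\mathsf x\in\mathbb C^q$ let $\sR_j\mathsf x=(\mathsf x_j,\mathsf x_{j+1})^T$, with indices modulo $q$. Define
\[
\sS=\sum_j\sR_j^T\sS_j\sR_j,\qquad\sP=\frac14\sum_j\sR_j^T\sS_j^{-1}\sR_j,\qquad\sT=\sP\sS .
\]

Let $\cD$ be the space of bounded measurable functions $\gamma:(0,\infty)\to\mathbb C^q$ with compact support. The matrix function $\sT(\xi)$ acts on $\cD$ by multiplication. Let $\lambda_\gamma$ and $w_\gamma$ be the functions \eqref{synth} whose profiles have the end values $\sR_j\gamma$ and $\frac12\sS_j^{-1}\sR_j\sS\gamma$, respectively, on the $j$th arc.

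\begin{lemma}\label{lem:model}
For $\gamma\in\cD$ we have $\lambda_\gamma\in\Xh$ and $\lambda_{\sT\gamma}-w_\gamma\in X_Z$, and
\[
\mathfrak a(\lambda_\gamma,X_I)=0,\qquad\mathfrak a(w_\gamma,X_Z)=0,\qquad\mathfrak a(w_\gamma-\lambda_\gamma,\Xh)=0 .
\]
In particular, $\Pb_{\Xh}(I-\Pb_{X_Z})\lambda_{\sT\gamma}=\lambda_\gamma$.
\end{lemma}

In case (a), let $[\gamma,\gamma']$ be the $L^2$ product of $\lambda_\gamma$ and $\lambda_{\gamma'}$ over the rays, and put $\nu=0$. In case (b), let $[\gamma,\gamma']=(\lambda_\gamma,\lambda_{\gamma'})_X$, and put $\nu=1$. We write $[\gamma]=[\gamma,\gamma]^{1/2}$.

\begin{lemma}\label{lem:limit}
Fix $m$, and take a sequence of discretizations as in Theorem~\ref{thm:neg}, indexed by $n$, with $h_*/\ell\to0$ and $\ell/H\to0$. To each $\gamma\in\cD$ one can assign harmonic functions $\lambda_{n,\gamma}\in\Wh$ such that
\[
\langle\Tb^j\lambda_{n,\gamma},\lambda_{n,\gamma'}\rangle_*\to\re[\sT^j\gamma,\gamma']\qquad(\gamma,\gamma'\in\cD,\ 0\le j\le m).
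\]
\end{lemma}

\begin{lemma}\label{lem:packet}
There are a nonzero conjugate-linear functional $\cL$ on $\cD$, elements $\phi_\delta\in\cD$ and numbers $\mu_j>0$ such that, for each $j\ge0$ and $\gamma\in\cD$, as $\delta\downarrow0$,
\[
[\sT^j\phi_\delta]=O(\delta^{-2j-3\nu/2}),\qquad\cL(\phi_\delta)=O(\delta^{-2\nu}),\qquad\delta^{2j}[\sT^j\phi_\delta,\gamma]\to\mu_j\cL(\gamma).
\]
\end{lemma}

The small angle is needed only in the last lemma.

\begin{lemma}\label{lem:sign}
There is an absolute constant $\omega_0\in(0,\pi/4)$ such that, in case \textup{(b)}, there are $\gamma_\pm\in\cD$ with $\pm\re[\sT\gamma_\pm,\gamma_\pm]>0$.
\end{lemma}

\subsection{Construction of a stagnating residual}
\begin{proof}[Proof of Theorem~\ref{thm:neg}]
We claim that for every $m\ge\nu$ there are $\gamma_0,\dots,\gamma_m\in\cD$ such that $\gamma(\mathbf s)=\gamma_0+\sum_{j=1}^ms_j\gamma_j$ satisfies, for $\mathbf s\in[-1,1]^m$,
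\begin{equation}\label{claim}
\re\cL(\gamma(\mathbf s))>0,\qquad\pm\re[\sT^j\gamma(\mathbf s),\gamma(\mathbf s)]>0\ \text{ if }s_j=\pm1\quad(1\le j\le m).
\end{equation}
In case (a) with $m=0$, take any $\gamma_0$ with $\cL(\gamma_0)=1$. In case (b) with $m=1$, perturb the functions $\gamma_\pm$ of Lemma~\ref{lem:sign} slightly so that $\cL(\gamma_\pm)\ne0$. Multiply them by complex scalars so that $\cL(\gamma_\pm)=1$, and take $\gamma_0=\frac12(\gamma_++\gamma_-)$ and $\gamma_1=\frac12(\gamma_+-\gamma_-)$.

Suppose that \eqref{claim} holds for some $m\ge\nu$, and set $\gamma_{m+1}=\delta^{2m+7/4}\phi_\delta$. By Lemma~\ref{lem:packet}, $\cL(\gamma_{m+1})\to0$ and $[\sT^j\gamma_{m+1}]=O(\delta^{1/4})$ for $0\le j\le m$. By compactness, the inequalities \eqref{claim} persist for $\gamma'=\gamma(\mathbf s)+s_{m+1}\gamma_{m+1}$ if $|s_{m+1}|\le1$ and $\delta$ is small. Moreover, uniformly on $[-1,1]^{m+1}$,
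\[
[\sT^{m+1}\gamma',\gamma']=s_{m+1}\delta^{-1/4}\big(\mu_{m+1}\cL(\gamma(\mathbf s))+o(1)\big)+O(1)+O(\delta^{2m+3/2-3\nu}).
\]
The last term bounds $[\sT^{m+1}\gamma_{m+1},\gamma_{m+1}]$, and it tends to zero. For $s_{m+1}=\pm1$ and small $\delta$, the real part therefore has the sign of $s_{m+1}$. This proves the claim. Note that $[\gamma(\mathbf s)]>0$ on the cube, because $[\gamma]=0$ implies $\cL(\gamma)=0$ by Lemma~\ref{lem:packet}.

If the theorem failed for some $m$, there would be a sequence as in Lemma~\ref{lem:limit} along which no $\mathbf r_0$ exists. Put $\mathbf r_n(\mathbf s)=\lambda_{n,\gamma_0}+\sum_js_j\lambda_{n,\gamma_j}$. For $0\le j\le m$, the quadratic polynomials
\[
f_{n,j}(\mathbf s)=\langle\Tb^j\mathbf r_n(\mathbf s),\mathbf r_n(\mathbf s)\rangle_*
\]
converge uniformly on the cube to $\re[\sT^j\gamma(\mathbf s),\gamma(\mathbf s)]$. So for large $n$ we have $f_{n,0}>0$ on the cube, and $\pm f_{n,j}>0$ on the face $s_j=\pm1$ for $1\le j\le m$. By the Poincar\'e--Miranda theorem \cite{Mir}, continuous functions $f_{n,1},\dots,f_{n,m}$ with these signs have a common zero $\mathbf s$ in the cube. Then $\mathbf r_n(\mathbf s)$ has the required properties, a contradiction.
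\end{proof}

\section{Proof of lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:avg}}
We adapt the usual edge argument \cite[Chapter 4]{ToW}. Let $\varrho=\max\{\ell,h_*\}\ge h$. By \eqref{el4}, $\|Gw\|+\varrho^{-1}\|\hat w\|_h\le C\|w\|_\M$. Conversely, any trace $\hat z$ can be completed to a function $z\in W$ with
\[
\|z\|_\M\le C\big(\interleave\hat z\interleave+\varrho^{-1}\|\hat z\|_h\big),\qquad\text{where }\interleave\hat z\interleave^2=h^{-1}\sum_K\|\hat z-\bar z_K\|^2_{\partial K}.
\]
Indeed, take $z_0=\bar z_K$ if $\ell\ge h_*$. Otherwise take $z_0=0$ and use \eqref{el4}.

Let $U_i$ be the functions \eqref{comp} for $w$. Fix $\cE=\partial\Omega_i\cap\partial\Omega_j$, and put $A=\|Gw\|_{\Omega_i\cup\Omega_j}$. We construct a trace $\hat z$ on $\Omega_i$ that equals $\hat w|_{\Omega_i}-\hat w|_{\Omega_j}$ on $\cE$, vanishes on $\partial\Omega_i\setminus\cE$, and satisfies
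\begin{equation}\label{edge}
\interleave\hat z\interleave\le CLA,\qquad\|\hat z\|_h\le C(\|U_i\|+\|U_j\|+hLA).
\end{equation}
Half the sum of these traces, over all $i$ and $\cE$, then has a completion $z$ with $\hat z=\hat w-\{\hat w\}$ on $\Gamma$ and $\|z\|_\M\le CL\|w\|_\M$. The lemma follows, since $\E w=(I-\Pb_{W_I})(w-z)$.

Take the center of the disc inscribed in $\Omega_j$ as origin, and let $\mathfrak p$ be the gauge function of $\Omega_j$. The map $R(x)=x/\mathfrak p(x)^2$ is uniformly bi-Lipschitz from $\Omega_i$ into $\Omega_j$, and it fixes $\cE$ pointwise. The function $\psi=U_i-U_j\circ R$ satisfies
\[
|\psi|_1\le CA,\quad\|\psi\|\le C(\|U_i\|+\|U_j\|),\quad\|\jump{\hat w}-\psi\|_\cE\le Ch^{1/2}A,\quad\|\psi\|_\infty\le CL^{1/2}A .
\]
For the last bound we used $\int_\cE\jump{\hat w}=0$ and the discrete Sobolev inequality \cite[Lemma 4.15]{ToW}, by which the oscillation of $U_i$ is at most $CL^{1/2}|U_i|_1$, and likewise for $U_j$.

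Let $d_1$ and $d_2$ be the distances to $\cE$ and to $\partial\Omega_i\setminus\cE$, and let $\chi=d_2/(d_1+\max\{d_2,h\})$. Then $0\le\chi\le1$, and $\chi=0$ on $\partial\Omega_i\setminus\cE$. On $\cE$ we have $\chi=1$ except within $Ch$ of the endpoints. Also $|\nabla\chi|\le C/(h+d_0)$, where $d_0$ is the distance to these endpoints, so $|\chi|_1^2\le CL$. Therefore
\[
|\chi\psi|_1\le CLA,\qquad\|\jump{\hat w}-\chi\psi\|_\cE\le C(hL)^{1/2}A .
\]
The trace that equals $\jump{\hat w}$ on $\cE$ and $\hat\Pi(\chi\psi)$ elsewhere satisfies \eqref{edge}.\qed

\subsection{A dual argument and the proof of Lemma~\ref{lem:dual}}
Let $\phi\in V$ solve $\fa(v,\phi)=(v_0,z_0)$ for all $v\in V$. Testing with $(I+\vartheta J)^{-1}\phi$ gives $\|\phi\|_\M^2\le C\|\phi_0\|\|z_0\|$. Hence, with \eqref{poinc},
\[
\ell^{-2}\|\phi_0\|+|\phi|_\B\le C\|z_0\|.
\]
Put $\eta=(\tau-\frac12\zeta_n\Sigma)(\hat\phi-\phi_0)$, and define the piecewise polynomial $F$ by
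\[
(v_0,F)=(v_0,z_0)+\fd(\phi,v)-\ell^{-2}(Jv_0,\phi_0)\qquad\forall v_0 .
\]
By \eqref{cid}, for all $v\in W$,
\[
\mathcal F(v):=\fa(v,\phi)-(v_0,z_0)=(Gv,G\phi)+\langle\hat v-v_0,\eta\rangle_\dT-(v_0,F)+\tfrac12\langle\zeta_n\hat v,\Sigma\hat\phi\rangle_\dT .
\]
Both $\mathcal F$ and its last term vanish on $V$. Let $\cN=\|F\|+|\phi|_\B$.

From $\mathcal F((F,0))=0$, \eqref{el3} and \eqref{el4} we get $\|F\|\le Ch_*^{-1}|\phi|_\B$. From $\fa((0,\hat\phi),\phi)=0$ we get
\[
|\phi|_\B^2=(\fb+\fc)((\phi_0,0),\phi)\le Ch_*^{-1}\|\phi_0\||\phi|_\B .
\]
Together with Lemma~\ref{lem:adv}, these bounds show that
\begin{equation}\label{Nbound}
\cN\le C\|z_0\|,\qquad h_*\cN+|\phi|_\B\le C\ell^2h_*^{-1}\|z_0\|.
\end{equation}

Next, $\mathcal F((\phi^\perp,0))=0$ reads $-\langle\phi^\perp,\eta\rangle_\dT=(\phi^\perp,F)$. Insert $\hat\phi-\phi_0=(\hat\phi-\phi_0^\sharp)-\phi^\perp$ and use Lemma~\ref{lem:el}:
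\[
\|\tau^{1/2}\phi^\perp\|_\dT^2\le C\|\phi^\perp\|^2+Ch^{1/2}\|G\phi\|\|\phi^\perp\|_\dT+\|F\|\|\phi^\perp\|\le Ch^{1/2}\cN\|\tau^{1/2}\phi^\perp\|_\dT .
\]
Thus $\|\eta\|_\dT\le Ch^{1/2}\cN$.

Let $-\Delta\varphi=F$ with zero boundary values, on $\Omega$ if $V=\Wh$ and on each $\Omega_i$ if $V=W_I$. By convexity, $|\varphi|_2\le\|F\|$ \cite{Gri}. The function $v=(\phi-\pi\varphi)^\sharp$ lies in $V$, and $Gv=G\phi-\Pi\nabla\varphi$. Combining $\mathcal F(v)=0$ with \eqref{green} for $\bs=\nabla\varphi$, and using \eqref{el1}, we find
\[
\|Gv\|^2=-\langle\hat v-v_0,\eta+(\Pi\nabla\varphi-\nabla\varphi)\cdot\bn\rangle_\dT\le Ch\cN\|Gv\|.
\]
Hence $\|G\phi-\nabla\varphi\|+h^{1/2}\|G\phi-\nabla\varphi\|_\dT\le Ch\cN$.

Finally, let $g=\hat z-\{\hat z\}$ on $\Gamma$, and $g=0$ on all other mesh edges. Then $z-(0,g)\in V$, so
\[
-\|z_0\|^2=\mathcal F(z)=\mathcal F((0,g))=\sum_i\langle g,G\phi\cdot\bn+\eta+\tfrac12\zeta_n\Sigma\hat\phi\rangle_{\partial\Omega_i}.
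\]
Since $g=\pm\frac12\jump{\hat z}$ has mean zero on each $\cE$, this and \eqref{poinc} give
\[
\|z_0\|^2\le C\|\jump{\hat z}\|_\Gamma\big(|\nabla\varphi|_\Gamma+h^{1/2}\cN+H^{1/2}|\phi|_\B\big).
\]
By \eqref{tr0}, the last factor is at most $CH^{1/2}\cN$. Taking instead $\varrho=h_*$ and using $\|\nabla\varphi\|\le|\phi|_\B+Ch\cN$, we see that it is at most $Ch_*^{-1/2}(h_*\cN+|\phi|_\B)$. Now apply \eqref{Nbound}.\qed

\subsection{Proof of Lemma~\ref{lem:model}}
For bounded $\gamma$ with compact support in $(0,\infty)$, write $\check\gamma(t)=\int\Phi_\xi(t)\gamma(\xi)\,d\xi$. Let $x=\ee^t\cosh s$. Integration by parts in \eqref{Phi} gives
\[
\check\gamma(t)=\int_0^\infty\kappa x\,\ee^{-\kappa x}\tanh s\ \Big(\int_0^\infty\frac{\gamma(\xi)}\xi\sin(\xi s)\,d\xi\Big)ds .
\]
The kernel, its first two $t$-derivatives, and its product with $\ee^t$ are all bounded by
\[
Cx\ee^{-x/2}\le C\exp(t+s-\tfrac14\ee^{t+s}),
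\]
which is an integrable function of $t+s$. Young's inequality and Plancherel's theorem yield
\begin{equation}\label{planch}
\|\check\gamma\|_{H^2(\mathbb R)}+\|\ee^t\check\gamma\|_{L^2(\mathbb R)}\le C\|\gamma/\xi\|_{L^2}.
\end{equation}
The same kernel bound gives $|\Phi_\xi|+|\Phi_\xi'|\le C/\xi$. Applying \eqref{planch} for each $\theta$, we find for the function \eqref{synth} that
\begin{equation}\label{Xbound}
\|u\|_X^2\le C\iint\xi^{-2}\big(|\Theta|^2+|\partial_\theta\Theta|^2\big)\,d\theta\,d\xi,
\end{equation}
with an absolute constant $C$. So $\lambda_\gamma\in\Xh$ and $w_\gamma\in X$. The means of the end values of the profile of $w_\gamma$ form the vector $\sP\sS\gamma$, whence $\lambda_{\sT\gamma}-w_\gamma\in X_Z$.

If $z\in X$ has compact support in $\mathbb R^2\setminus\{0\}$, Green's formula gives
\begin{equation}\label{weak}
\mathfrak a(w_\gamma,z)=\int_{\mathbb R}(\sS\gamma)^\vee\cdot\overline{\{z\}}\,dt,\qquad
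\mathfrak a(\lambda_\gamma,z)=\int_{\mathbb R}(\sS\gamma)^\vee\cdot\overline{\{z\}}\,dt\quad\text{if }z\in\Xh,
\end{equation}
where $\{z\}$ is the vector of mean traces on the rays. Such $z$ are dense in each of $\Xh$, $X_Z$ and $X_I$. To see this, truncate the real and imaginary parts symmetrically and multiply by radial logarithmic cutoffs; both operations preserve the three spaces. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:limit}}
Since no uniform bound on $\Tb$ is available, we pass to the limit in \eqref{Tinv}, by convergence of subspaces in the sense of Mosco \cite{Mos}. We suppress the index $n$ on spaces and parameters. Note that $\ell\to0$ and $h/\ell\to0$.

For $u_n\in\Wt$ and $u\in X$, write $u_n\to u$ if, after extension by zero,
\[
u_{n,0}(\ell\,\cdot)\to u\ \text{ and }\ \ell(Gu_n)(\ell\,\cdot)\to\nabla u\ \text{ in }L^2(\mathbb R^2),\qquad\|\tau^{1/2}(\hat u_n-u_{n,0})\|_\dT\to0 .
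\]
Write $u_n\rightharpoonup u$ if $\|u_n\|_\M$ is bounded and the first two limits hold weakly. By \eqref{c1}, $|\fc(u,z)|\le C\ell\|u\|_\M\|z\|_\M$. Thus $u_n\to u$ and $z_n\rightharpoonup z$ imply
\begin{equation}\label{forms}
\fa(u_n,z_n)\to\re\mathfrak a(u,z),\qquad\langle u_n,z_n\rangle_\M\to\re(u,z)_X .
\end{equation}
By \eqref{el4}, and \eqref{tr} with $\varrho=\ell$, for large $n$ we also have
\begin{equation}\label{wtrace}
\|\hat z\|_h\le C\ell\|z\|_\M,\qquad\|\hat z\|_\Gamma^2\le C\ell\|z\|_\M^2\qquad(z\in\Wt).
\end{equation}
Let $(V,Y)$ be one of the pairs $(\Wh,\Xh)$, $(W_Z,X_Z)$, $(W_I,X_I)$.

\emph{Step 1: each $z\in Y$ is the limit of some $z_n\in V$.} By density and a diagonal argument, we may assume that $z$ has bounded support. If $Y=X_Z$, we may also assume that on each ray the moments of $\jump z$ up to degree $d$ vanish. Indeed, let the ray be the positive $x_1$-axis, and let $a_p=\int\jump z\,x_1^p\,dx_1$. Choose $\chi_p\in C_c^\infty(1,2)$ with $\int\chi_p(s)s^{p'}ds=\delta_{pp'}$ for $0\le p,p'\le d$. For large $R$, the function
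\[
\tfrac12\operatorname{sign}(x_2)(1-|x_2|)_+\sum_{p=0}^da_pR^{-p-1}\chi_p(x_1/R)
\]
lies in $X_Z$, and its support meets no other ray. It has the jump moments $a_p$ and norm $O(R^{-1/2})$, so we can subtract it from $z$.

Now $z_n=\pi(z(\cdot/\ell))$ belongs to $V$ for large $n$, because $\ell/H\to0$ and $\Psi_\cE\subset P_d(\cE)$. It converges to $z$ because $G\pi=\Pi\nabla$, $h/\ell\to0$ and $\|\hat z_n-z_{n,0}\|_\dT\le Ch^{1/2}\|\nabla z\|$.

\emph{Step 2: a bounded sequence $z_n\in V$ has a subsequence with $z_n\rightharpoonup z\in Y$.} Extract weak limits $z$ and $\mathbf g$ of the rescaled $z_{n,0}$ and $Gz_n$. By \eqref{wtrace}, extract also weak limits $\hat z^{(j)}\in L^2(\partial\mathcal C_j)$ of the rescaled traces in the disc about the cross point. For $\bs\in C_c^\infty(\mathbb R^2)^2$, sum \eqref{green} over the $j$th sector with the field $\ell^{-1}\bs(\cdot/\ell)$. The last term is bounded by
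\[
C_{\bs}\,h^{k+1/2}\ell^{-k-1}\|\hat z_n-z_{n,0}\|_\dT .
\]
For $k=0$ this is $O(h^{1/2}/\ell)$, by \eqref{el3}. For $k\ge1$ it is $O((h/\ell)^k)$, because \eqref{wtrace} gives $\|\hat z_n-z_{n,0}\|_\dT=O(h^{-1/2}\ell)$. In both cases it tends to zero, so
\[
\int_{\mathcal C_j}(\mathbf g\cdot\bs+z\,\nabla\cdot\bs)\,dx=\int_{\partial\mathcal C_j}\hat z^{(j)}\bs\cdot\bn\,ds .
\]
Hence $z\in X$, $\nabla z=\mathbf g$, and $\hat z^{(j)}$ is the trace of $z|_{\mathcal C_j}$. Zero jumps and zero means pass to weak limits, so $z\in Y$.

\emph{Step 3: $u_n\to u$ implies $\Pb_Vu_n\to\Pb_Yu$.} Take $v_n\in V$ with $v_n\to\Pb_Yu$, and put $z_n=\Pb_Vu_n-v_n$. By Lemma~\ref{lem:stab}, $z_n$ is bounded and
\[
c\|z_n\|_\M^2\le\fa\big(u_n-v_n,(I+\vartheta J)z_n\big).
\]
By Step 2 and \eqref{forms}, every limit point of the right side has the form $\re\mathfrak a(u-\Pb_Yu,z)$ with $z\in Y$, and is therefore zero.

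\emph{Step 4: conclusion.} Choose $v_n\in\Wh$ with $v_n\to\lambda_{\sT^m\gamma}$. By Step 3 and Lemma~\ref{lem:model}, applying $I-\Pb_{W_I}$ does not change the limit, so we may take $v_n$ harmonic. Set $\lambda_{n,\gamma}=\Tb^{-m}v_n$. By \eqref{Tinv}, Step 3 and Lemma~\ref{lem:model},
\[
\Tb^j\lambda_{n,\gamma}\to\lambda_{\sT^j\gamma}\qquad(j=m,m-1,\dots,0).
\]
Case (b) now follows from \eqref{forms}.

For case (a), we need that $u_n\to u$ with $u_n\in\Wh$ implies $\langle u_n,u_n\rangle_*\to\|u\|^2_{L^2(\text{rays})}$; polarization then gives the products. This holds for $u_n'=\pi(u'(\cdot/\ell))$ if $u'\in\Xh$ has bounded support. The general case follows from \eqref{wtrace}, because $\|u_n-u_n'\|_\M\to\|u-u'\|_X$, which can be made arbitrarily small.\qed

\subsection{Proof of Lemma~\ref{lem:packet}}
For $p=1,2$ let
\[
\cK_p(\xi,\xi')=\int_{\mathbb R}\Phi_\xi\overline{\Phi_{\xi'}}\,\ee^{pt}\,dt .
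\]
Since $|\Phi_\xi(t)|\le K_0(\ee^t/\sqrt2)$, these kernels are continuous on $[0,\infty)^2$. They are positive on the diagonal. We claim that
\begin{equation}\label{kernel}
[\gamma,\gamma']=\iint\gamma'(\xi')^*\,\sQ(\xi,\xi')\,\gamma(\xi)\,d\xi\,d\xi' .
\end{equation}
In case (a) this is immediate for all $\gamma,\gamma'$, with $\sQ=\cK_1I$. In case (b) it holds when the supports are disjoint, with
\[
\sQ(\xi,\xi')=\frac{\ii\,\cK_2(\xi,\xi')}{\xi^2-\xi'^2}\big((1-\ii)\sS(\xi)+(1+\ii)\sS(\xi')\big).
\]

To prove this, note that $(u,v)_X=\frac{1-\ii}2\mathfrak a(u,v)+\frac{1+\ii}2\overline{\mathfrak a(v,u)}$. By \eqref{planch} and a cutoff in $t$, \eqref{weak} extends to $z=\lambda_{\gamma'}$. Thus
\[
[\gamma,\gamma']=\frac{1-\ii}2\int(\sS\gamma)^\vee\cdot\overline{(\gamma')^\vee}\,dt+\frac{1+\ii}2\int\check\gamma\cdot\overline{(\sS\gamma')^\vee}\,dt .
\]
The differential equation for $\Phi_\xi$ gives
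\[
(\xi^2-\xi'^2)\int_a^\infty\Phi_\xi\overline{\Phi_{\xi'}}\,dt=2\ii\int_a^\infty\Phi_\xi\overline{\Phi_{\xi'}}\,\ee^{2t}dt+\big(\Phi_\xi'\overline{\Phi_{\xi'}}-\Phi_\xi\overline{\Phi_{\xi'}'}\big)(a).
\]
Divide by $\xi^2-\xi'^2$, and integrate against bounded functions of $\xi$ and $\xi'$ with disjoint compact supports in $(0,\infty)$. For fixed $\xi'$, the $\xi$-integral of the boundary term tends to zero as $a\to-\infty$, by the $H^2$ bound in \eqref{planch}. It is also uniformly bounded. Dominated convergence gives \eqref{kernel}.

As $\xi\to0$, we have $\sS(\xi)\to\sS(0)$ and $\xi^2\sP(\xi)\to\sP_0$, where
\[
\mathsf x^*\sS(0)\mathsf x=\sum_j\frac{|\mathsf x_j-\mathsf x_{j+1}|^2}{\omega_j},\qquad
\mathsf x^*\sP_0\mathsf x=\sum_j\frac{|\mathsf x_j+\mathsf x_{j+1}|^2}{4\omega_j}.
\]
The range of $\sS(0)$ has dimension $q-1\ge2$, and the kernel of $\sP_0$ has dimension at most one. So the positive semidefinite matrix $\sS(0)^{1/2}\sP_0\sS(0)^{1/2}$ is nonzero. Hence $\sP_0\sS(0)\mathsf x=\mu\mathsf x$ for some $\mu>0$ and $\mathsf x\ne0$. Define
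\[
\phi_\delta=\delta^{-1}1_{[\delta,2\delta]}\,\mathsf x,\qquad\cL(\gamma)=\int\gamma(\xi')^*\sQ(0,\xi')\mathsf x\,d\xi',\qquad\mu_j=\mu^j\int_1^2s^{-2j}ds .
\]

As $\xi'\to0$, the vector $\xi'^{2\nu}\sQ(0,\xi')\mathsf x$ tends to $\cK_1(0,0)\mathsf x$ in case (a), and to $-2\ii\cK_2(0,0)\sS(0)\mathsf x$ in case (b). Both limits are nonzero. Hence $\cL\ne0$ and $\cL(\phi_\delta)=O(\delta^{-2\nu})$.

Further, $\delta^{2j}\sT(\delta s)^j\mathsf x\to\mu^js^{-2j}\mathsf x$ uniformly for $s\in[1,2]$. With \eqref{kernel} this gives the asserted limit. It also gives the bound on $[\sT^j\phi_\delta]$, by \eqref{kernel} in case (a) and by \eqref{Xbound} in case (b).\qed

\subsection{Proof of Lemma~\ref{lem:sign}}
By Lemma~\ref{lem:model}, $\mathfrak a(\lambda_\gamma,\lambda_{\sT\gamma})=\mathfrak a(w_\gamma,\lambda_{\sT\gamma})=\mathfrak a(w_\gamma,w_\gamma)$. Therefore
\begin{equation}\label{signid}
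\re[\sT\gamma,\gamma]=\|\nabla w_\gamma\|^2+\re\big[(1-\ii)(\lambda_\gamma,\lambda_{\sT\gamma})_{L^2(\mathbb R^2)}\big].
\end{equation}
Since $\cK_2(1,1)>0$, there is an interval $I=[1,1+\epsilon]$ such that $\re[(1-\ii)\cK_2]>0$ on $I\times I$. For fixed $\alpha\in[-1,1]$, choose
\[
\gamma(\xi)=1_I(\xi)\,\sS(\xi)^{-1}\mathsf g,\qquad\mathsf g=(1,\alpha-1,1,0,0,0)^T .
\]
All profiles are then real. We let $\omega\to0$; the estimates below are uniform in $\xi\in I$.

Let $\mathcal G_\xi>0$ be the Green function of $-\partial_\theta^2+\xi^2$ on the circle. The profile of $\lambda_\gamma$ is $\sum_j\mathsf g_j\mathcal G_\xi(\theta-\theta_j)$, and it converges uniformly to $(1+\alpha)\mathcal G_\xi$.

On the two short arcs, the formula for $\sS_j^{-1}$ shows that the profile of $w_\gamma$ has the end values $\alpha/(2\xi^2\omega)+O(\omega)$. Its $\theta$-derivative is $O(1)$ at the ends, and hence throughout these arcs by the maximum principle. On the other four arcs, the profile and its derivative are $O(1)$. By \eqref{Xbound},
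\begin{equation}\label{wbound}
\limsup_{\omega\to0}\omega\|\nabla w_\gamma\|^2\le C_0\alpha^2,
\end{equation}
with an absolute constant $C_0$.

Averaging the end values gives $\sT\gamma=\frac{\alpha}{4\xi^2\omega}(1,2,1,0,0,0)^T+O(1)$. So $\omega$ times the profile of $\lambda_{\sT\gamma}$ converges, boundedly and almost everywhere, to $\alpha\mathcal Y_\xi$, where
\[
\mathcal Y_\xi(\theta)=\frac{\sinh\big(\xi(\pi/2-|\theta|)_+\big)}{4\xi^2\sinh(\xi\pi/2)}\ge0\qquad(|\theta|\le\pi).
\]
Thus $\omega$ times the last term in \eqref{signid} tends to $\alpha(1+\alpha)A_0$, where
\[
A_0=\iint_{I\times I}\re[(1-\ii)\cK_2(\xi,\xi')]\int_{-\pi}^\pi\mathcal G_\xi\mathcal Y_{\xi'}\,d\theta\,d\xi\,d\xi'>0 .
\]
For small $\omega$, the choice $\alpha=1$ gives $\gamma_+$. A fixed $\alpha<0$ with $C_0\alpha^2+\alpha(1+\alpha)A_0<0$ gives $\gamma_-$, by \eqref{wbound}.\qed

\section{Examples}\label{sec:ex}

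Let $\Omega=(0,1)^2$, and take the data of \cite[Section 7]{LZ}. That is, $\bz=(1,0)$ or $\bz=(x_2,-x_1)$, the stabilizer is $\tau_1=1+\max\{\sup\zeta_n,0\}$ on each element edge, and $\Psi_\cE=\operatorname{span}\{1,\zeta_n,s\zeta_n\}$. Assumptions~\ref{as:tau} and~\ref{as:primal} hold, and we can take $d=2$. The field $\bz=0$ is also allowed.

\begin{example}\label{ex:square}
Divide $\Omega$ into $N\times N$ equal squares, $N\ge2$. Theorem~\ref{thm:neg}(a) applies at any interior vertex. Suppose that the interface unknowns are the coefficients in an $L^2$-orthonormal basis on each mesh edge. Then, in the range \eqref{window}, ordinary Euclidean GMRES stagnates for $m$ steps from some initial guess.
\end{example}

\begin{example}\label{ex:thin}
Let $N\ge4$ and $x_0=(1,1)/N$. In the partition of Example~\ref{ex:square}, cut along the sides of the rhombus with vertices
\[
x_0,\qquad x_0+(1,\pm\tan\omega_0)/N,\qquad x_0+(2,0)/N .
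\]
Four squares split into a triangle and a trapezoid. All subdomains are convex, their shapes do not depend on $N$, and $x_0$ is a cross point of type $\bm\theta_{\omega_0}$. Dividing each quadrilateral along a diagonal and refining uniformly gives admissible meshes.

Both theorems apply to this one family. For $\beta\le1$, the estimate \eqref{fov} in $\langle\cdot,\cdot\rangle_\M$ holds with $c_l=\frac12$ if $\beta\le ch_*^4$ or $\beta\ge CH^4$. It holds with no $c_l>0$ if $C_1h_*^4\le\beta\le c_1H^4$. So only the constants in the two thresholds of Theorem~\ref{thm:pos} can be improved.
\end{example}

These examples are consistent with the computations in \cite{LZ}, which use GMRES without restarts and do not search for a worst initial residual.

\section{Concluding remarks}\label{sec:end}

For $\beta\le1$, the field-of-values estimate of \cite{LZ} holds on all shape-regular convex partitions precisely when $\beta^{1/4}$ lies outside the interval between $h_*$ and $H$, up to constants. Inside this interval no fixed restart length guarantees convergence for all such partitions, so a general theory has to use GMRES polynomials of unbounded degree.

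Our proof does not quantify $c_m$, $C_m$ or $\omega_0$. It gives no rate for the growth of the stagnation phase, and it does not exclude polylogarithmic iteration bounds for GMRES without restarts. Whether the field of values in $\langle\cdot,\cdot\rangle_\M$ can contain zero on square subdomains is also left open.

\begin{thebibliography}{99}

\bibitem{AKR} H. Antil, K. L. A. Kirk and U. Rakhimov, A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control, arXiv:2609.09541, 2026.

\bibitem{BLS} S. C. Brenner, S. Liu and L.-Y. Sung, Multigrid methods for saddle point problems: optimality systems, \emph{J. Comput. Appl. Math.} 372 (2020), 112733.

\bibitem{BS} S. C. Brenner and L.-Y. Sung, Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions, \emph{Math. Comp.} 69 (2000), 1319--1339.

\bibitem{CZ} X.-C. Cai and J. Zou, Some observations on the $l^2$ convergence of the additive Schwarz preconditioned GMRES method, \emph{Numer. Linear Algebra Appl.} 9 (2002), 379--397.

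\bibitem{CG} B. Chaudet-Dumas and M. J. Gander, Cross-points in the Neumann--Neumann method, presentation at CANUM, \'Evian-les-Bains, 2022.

\bibitem{CDGT} B. Cockburn, O. Dubois, J. Gopalakrishnan and S. Tan, Multigrid for an HDG method, \emph{IMA J. Numer. Anal.} 34 (2014), 1386--1425.

\bibitem{Doh} C. R. Dohrmann, A preconditioner for substructuring based on constrained energy minimization, \emph{SIAM J. Sci. Comput.} 25 (2003), 246--258.

\bibitem{EES} S. C. Eisenstat, H. C. Elman and M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, \emph{SIAM J. Numer. Anal.} 20 (1983), 345--357.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v{s}, Any nonincreasing convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 465--469.

\bibitem{Gri} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HN} M. Heinkenschloss and H. Nguyen, Neumann--Neumann domain decomposition preconditioners for linear-quadratic elliptic optimal control problems, \emph{SIAM J. Sci. Comput.} 28 (2006), 1001--1028.

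\bibitem{Leb} N. N. Lebedev, \emph{Special Functions and Their Applications}, Dover, 1972.

\bibitem{LZ0} S. Liu and J. Zhang, A balancing domain decomposition by constraints preconditioner for a hybridizable discontinuous Galerkin discretization of an elliptic optimal control problem, arXiv:2504.02072, 2025.

\bibitem{LZ} S. Liu and J. Zhang, Convergence analysis of a balancing domain decomposition method for an elliptic optimal control problem with HDG discretizations, \emph{ESAIM Math. Model. Numer. Anal.} 60 (2026). Numbering follows arXiv:2508.13997.

\bibitem{Mir} C. Miranda, Un'osservazione su un teorema di Brouwer, \emph{Boll. Un. Mat. Ital.} (2) 3 (1940), 5--7.

\bibitem{Mos} U. Mosco, Convergence of convex sets and of solutions of variational inequalities, \emph{Adv. Math.} 3 (1969), 510--585.

\bibitem{SSZ} J. Sch\"oberl, R. Simon and W. Zulehner, A robust multigrid method for elliptic optimal control problems, \emph{SIAM J. Numer. Anal.} 49 (2011), 1482--1503.

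\bibitem{ToW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{TL} X. Tu and J. Li, A balancing domain decomposition method by constraints for advection-diffusion problems, \emph{Commun. Appl. Math. Comput. Sci.} 3 (2008), 25--60.

\bibitem{TW} X. Tu and B. Wang, A BDDC algorithm for second-order elliptic problems with hybridizable discontinuous Galerkin discretizations, \emph{Electron. Trans. Numer. Anal.} 45 (2016), 354--370.

\bibitem{TZZ} X. Tu, S. Zeng and J. Zhang, BDDC for reaction-diffusion equations with complex coefficients, arXiv:2612.29614, 2026.

\bibitem{TZ} X. Tu and J. Zhang, BDDC algorithms for advection-diffusion problems with HDG discretizations, \emph{Comput. Math. Appl.} 101 (2021), 74--106.

\bibitem{ZOE} I. Zavorin, D. P. O'Leary and H. Elman, Complete stagnation of GMRES, \emph{Linear Algebra Appl.} 367 (2003), 165--183.

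\end{thebibliography}

\end{document}
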